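# Exact learning rates of distributed regularized least squares as a function of the Gaussian variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case error of divide-and-conquer regularized least squares with a Gaussian kernel. The answer is a joint function of the kernel width $\sigma$, the number $m$ of machines, and the numbers of labeled and unlabeled examples. The input space is any convex body in $\mathbb R^d$, the input density is bounded above and below, and the target lies in a Sobolev ball of $W_q^\alpha$ with any $\alpha>0$ and $2<q\le\infty$. Let $h_N=N^{-1/(2\alpha+d)}$, where $N$ is the number of labels. At $\sigma\asymp h_N\sqrt{\log N}$ the exact minimax rate survives up to $m\asymp N^{2\alpha/(2\alpha+d)}$ machines, and no width does better. As $\sigma$ grows, the admissible number of machines falls at a rate set by the shape of the boundary. From $\sigma=h_N^{1/2}$ on, a flexible Gaussian supports no more machines than a fixed one. The obstruction is a Runge phenomenon. For $q=2$ the thresholds hold up to a logarithmic factor.

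**Keywords:** Distributed learning; Gaussian kernel; Minimax rate; Runge phenomenon; Semi-supervised learning

## 1. Introduction

In divide-and-conquer regression a large sample is split among $m$ machines, each machine fits an estimator, and the fits are averaged. The basic question is how large $m$ can be before accuracy is lost. Sufficient conditions for a fixed kernel are given in [24,12,2]. Their polynomial rates require the target to be regular relative to the kernel, which for a Gaussian excludes functions of finite smoothness [20].

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\rho$ be a probability measure on $\mathcal X\times\mathbb R$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. Let $\mathcal H_\sigma$, with norm $\|\cdot\|_\sigma$, be the reproducing kernel Hilbert space of
$$K_\sigma(x,u)=\exp\{-|x-u|^2/\sigma^2\},\qquad 0<\sigma\le1 .$$
An i.i.d. sample $D$ of size $N=mn$ is split into subsets $D_1,\dots,D_m$ of size $n$. The algorithm is
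$$f_{D_l}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1{|D_l|}\sum_{(x,y)\in D_l}(f(x)-y)^2+\lambda\|f\|_\sigma^2\Big\},\qquad \bar f_D=\frac1m\sum_{l=1}^m f_{D_l}. \tag{1}$$

Hu and Zhou [9] let the width in (1) depend on $N$. For $f_\rho\in H^\alpha$ with $\alpha>d$, they took $\sigma=N^{-1/(2\alpha+d)}$ and proved the rate $N^{-2\alpha/(2\alpha+d)+\epsilon}$ when $m\le N^{(\alpha-d)/(2\alpha+d)-\epsilon}$. They relaxed both restrictions with unlabeled data. Their aim was to understand what the variance of the Gaussian does in distributed learning. Their bounds give one sufficient choice, but do not say which variances work or what a different choice costs.

On one machine, shrinking widths give the minimax rate up to a factor $N^\epsilon$ [7] or a power of $\log N$ [8]. A fixed width with exponentially small $\lambda$ is treated in [11], for $\alpha>d/2$ and under an assumption on the eigenfunctions. Two-sided bounds in terms of the length scale are known for Matérn kernels [18]. Sharp limits on $m$ are known for smoothing splines on a grid [19]. Up to logarithms, they are also known for splines with random design and for targets inside a fixed Gaussian space [13].

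This paper finds the exact order of the error of (1) in terms of $\sigma$, $m$ and $N$. A Gaussian fit that resolves details of length $h$ behaves, on balls of radius $\ell=\min\{1,\sigma^2/h\}$, like a polynomial of degree $\ell/h$. Such a polynomial oscillates faster near $\partial\mathcal X$ than in the interior. If a machine has too few inputs there, the variance of its fit becomes too large for averaging to repair. A narrow Gaussian helps because it keeps the degree $\ell/h$ small.

This instability is classical for polynomials and for Gaussian interpolation [17,16]. For polynomial least squares at random points see [3,23]. We use the metric of Dubiner [6], in a localized version of the form given by Dai and Prymak [4]. We also borrow Peetre's maximal function [15], Kovrijkine's use of the Remez inequality [10], and the leave-one-out approach to ridge regression [14].

Section 2 states the results. Section 3 bounds the variance and the bias from above, Section 4 bounds them from below, and Section 5 proves the theorems. The appendices contain the geometric lemmas and the main probabilistic estimate.

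## 2. Main results

Throughout, $\mathcal X$ is a convex body. We normalize it to have diameter at most 1 and to contain the Euclidean ball $\mathbb B(0,r_0)$. We fix any marginal $\rho_{\mathcal X}$ whose density lies between $1/A$ and $A$, and write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$. The Lebesgue measure of a set $S\subset\mathbb R^d$ is $|S|$.

Let $\alpha>0$ and $2\le q\le\infty$. Let $W_q^\alpha(\mathbb R^d)$ be the Sobolev–Slobodeckij space, so that $W_2^\alpha=H^\alpha$ and $W_\infty^\alpha$ is a Hölder space. The class $\mathcal P$ consists of all $\rho$ with marginal $\rho_{\mathcal X}$ such that
$$\mathbb E[y^2|x]\le B^2,\qquad f_\rho=f|_{\mathcal X}\ \text{ for some } f \text{ with } \|f\|_{W_q^\alpha(\mathbb R^d)}\le B .$$
We study
$$\mathcal R(\sigma)=\inf_\lambda\ \sup_{\rho\in\mathcal P}\ \mathbb E\|\bar f_D-f_\rho\|_\rho^2 .$$
Here $\lambda>0$ is common to all machines, and may be a number or a random variable independent of the data. Put $h_N=N^{-1/(2\alpha+d)}$. The minimax rate over all estimators is $h_N^{2\alpha}$ [22].

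We assume $n\ge N^\eta$, where $0<\eta\le\min\{d,2\alpha\}/(2\alpha+d)$ is fixed and can be arbitrarily small. Positive constants $c,C,C_1,\dots$, and those implied by $\asymp$, depend only on $\mathcal X,A,B,\alpha,q,\eta$. All statements are for $N$ larger than such a constant.

### 2.1. The number of machines in supervised learning

We begin with two kinds of domain for which the answer is explicit.

**Theorem 1.** *Let $q>2$. Suppose that $\mathcal X$ has a $C^2$ boundary and set $\gamma=1$, or that $\mathcal X$ is a polytope and set $\gamma=d$. There is a constant $C_*$ with the following property. For $C_*h_N\sqrt{\log N}\le\sigma\le1$, define*
$$m_*(\sigma)=N^{\frac{2\alpha}{2\alpha+d}}\left(\frac{\log N}{\min\{h_N^{-1},\ \sigma^2h_N^{-2}\}}\right)^{\gamma}.$$
*If $m\le c\,m_*(\sigma)$, then $\mathcal R(\sigma)\le CN^{-\frac{2\alpha}{2\alpha+d}}$. For every $m$,*
$$\mathcal R(\sigma)\ge c\,\big(m/m_*(\sigma)\big)^{\frac{2\alpha}{3d}}N^{-\frac{2\alpha}{2\alpha+d}} .$$

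Thus $m_*(\sigma)$ is the largest admissible number of machines, logarithms included. There are three regimes.

| Width | Order of $m_*(\sigma)$ |
|---|---|
| $\sigma\asymp h_N\sqrt{\log N}$ | $N^{\frac{2\alpha}{2\alpha+d}}$ |
| $h_N\sqrt{\log N}\lesssim\sigma\le h_N^{1/2}$ | $N^{\frac{2\alpha-2\gamma}{2\alpha+d}}\sigma^{-2\gamma}(\log N)^\gamma$ |
| $h_N^{1/2}\le\sigma\le1$ | $N^{\frac{2\alpha-\gamma}{2\alpha+d}}(\log N)^\gamma$ |

Shrinking the width brings no gain until it passes $h_N^{1/2}$.

### 2.2. Learning rates on a general convex domain

For a unit vector $\xi$, let
$$\delta_\xi(x)=\langle x,\xi\rangle-\min_{u\in\mathcal X}\langle u,\xi\rangle .$$
For $x\in\mathcal X$ this is the distance to a supporting hyperplane. Let $\mathcal X_t=(1-\min\{t,1\})\mathcal X$.

**Definition 1.** For $x\in\mathcal X$, $0<\ell\le1$ and $t>0$, put
$$M_\ell(x)=\Big\{b\in\mathbb R^d:\ |\langle b,\xi\rangle|\le\min\big\{1,\sqrt{\delta_\xi(x)/\ell}\big\}\text{ for all unit }\xi\Big\},\qquad \omega(\ell,t)=\inf_{x\in\mathcal X_t}\frac{|M_\ell(x)|}{|\mathbb B(0,1)|}.$$
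For $h>0$, put
$$\ell=\min\{1,\sigma^2/h\},\qquad k=\ell/h,\qquad \lambda_\sigma(h)=(e+k\sigma^2)^{-k}, \tag{2}$$
$$\Theta_\sigma(h)=h^d\,\omega\Big(\ell,\frac{(h\log N)^2}{\ell}\Big),\qquad h_*=\inf\{h>0:\ n\,\Theta_\sigma(h)\ge1\}.$$

The set $x+hM_\ell(x)$ plays the role of the smallest cell that the fit with $\lambda=\lambda_\sigma(h)$ resolves at $x$. The condition $n\Theta_\sigma(h)\gtrsim1$ asks for about one input per machine in each cell outside a thin boundary layer. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $0<\ell\le1$ and $0<t\le t'$.*

*(a) $c\min\{1,t/\ell\}^{d/2}\le\omega(\ell,t)\le\omega(\ell,t')\le C(t'/t)^{d/2}\omega(\ell,t)$.*

*(b) If $t'\le\ell$, then $\omega(\ell,t)\le C(t/t')^{1/2}\omega(\ell,t')$.*

*(c) For the domains of Theorem 1, $\omega(\ell,t)\asymp\min\{1,t/\ell\}^{\gamma/2}$.*

*(d) There is $\kappa>0$ such that $\int_{\mathcal X\setminus\mathcal X_t}|M_\ell(x)|^{-1}dx\le Ct^\kappa$.*

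For $G\ge1$ we have $M_\ell\subset M_{\ell/G}\subset\sqrt G\,M_\ell$. Together with (a) and $\omega\le1$, this gives
$$G^d\Theta_\sigma(h)\le\Theta_\sigma(Gh)\le CG^{3d}\Theta_\sigma(h),\qquad n\Theta_\sigma(h_*)\asymp1,\qquad n^{-1/d}\le h_*\le Cn^{-1/(2d)}. \tag{3}$$
Our main result is the following.

**Theorem 2.** *Let $q>2$. There is a constant $C_*$ such that, whenever*
$$C_*\,n^{-1/d}\sqrt{\log N}\le\sigma\le1\qquad\text{and}\qquad N\sigma^d\ge N^\eta, \tag{4}$$
*we have*
$$\mathcal R(\sigma)\asymp N^{-\frac{2\alpha}{2\alpha+d}}+\frac{(\log N)^{d/2}}{N\sigma^d}+h_*^{2\alpha}. \tag{5}$$
*The lower bound $\mathcal R(\sigma)\ge c(h_N^{2\alpha}+h_*^{2\alpha})$ holds for all $\sigma\in(0,1]$.*

The second term of (5) is the cost of a kernel that is too narrow. The third is the cost of a local sample that is too small for the chosen width. Optimizing over $\sigma$ removes the dependence on the domain.

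**Corollary 1.** *For $q>2$ and every convex body,*
$$\inf_{0<\sigma\le1}\mathcal R(\sigma)\asymp N^{-\frac{2\alpha}{2\alpha+d}}+n^{-\frac{2\alpha}d}.$$
*This order is attained with $\sigma=C_*\sqrt{\log N}\max\{h_N,n^{-1/d}\}$ and a nonrandom $\lambda$ satisfying $\log(1/\lambda)\asymp\log N$. Hence (1) can attain the minimax rate if and only if $m=O(N^{2\alpha/(2\alpha+d)})$.*

**Remark 1.** At this threshold each machine has a bounded number of inputs per cell on average, and a fixed fraction of the cells is empty. The usual comparison of empirical and population covariance operators needs a further logarithmic factor, so we do not use it. By (5), the width $\sigma=h_N$ of [9] loses exactly the factor $(\log N)^{d/2}$, even on one machine with the best $\lambda$.

For the class $H^\alpha$ used in [9], we locate the threshold up to a logarithmic factor.

**Theorem 3.** *Let $q=2$. The lower bounds of Theorem 2 remain valid. If $C_*h_N\sqrt{\log N}\le\sigma\le1$ and $n\Theta_\sigma(h_N)\ge C(\log N)^{d+1}$, then $\lambda=\lambda_\sigma(h_N)$ gives*
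$$\sup_{\rho\in\mathcal P}\mathbb E\|\bar f_D-f_\rho\|_\rho^2\le CN^{-\frac{2\alpha}{2\alpha+d}} .$$

**Remark 2.** In Theorem 2 we draw $\log(1/\lambda)$ uniformly from an explicit interval. This is used only to control the boundary layer, and Corollary 1 and Theorem 3 do not need it. We do not know whether it can always be avoided, or what the exact logarithmic factor is for $q=2$. As in [9], the tuning depends on $\alpha$.

### 2.3. Learning rates for semi-supervised learning

Following [2,9], give each machine further unlabeled inputs from $\rho_{\mathcal X}$, so that it holds $\tilde n\ge n$ inputs in all. Put $\tilde N=m\tilde n$. Multiply each label by $\tilde n/n$, give each unlabeled input the label $0$, and apply (1) to the enlarged subsets. Call the result $\bar f_{\tilde D}$.

**Theorem 4.** *Define $\mathcal R(\sigma)$ with $\bar f_{\tilde D}$, and assume $\tilde n\ge N^\eta$ in place of $n\ge N^\eta$. Then Theorems 2 and 3 and Corollary 1 hold with $n$ replaced by $\tilde n$, including in the definition of $h_*$. Theorem 1 holds with $m_*(\sigma)$ multiplied by $\tilde N/N$.*

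For the widths of Theorem 1, the number of inputs that each machine needs is therefore of order $1/\Theta_\sigma(h_N)$, however few of them are labeled. This covers $m=N$.

## 3. Upper bounds through a bias-variance decomposition

All proofs are given for $\bar f_{\tilde D}$. The supervised case is $\tilde n=n$.

Let $x_1,\dots,x_{\tilde n}$ be the inputs of one machine. Write $K_x=K_\sigma(x,\cdot)$, $T=\tilde n^{-1}\sum_iK_{x_i}\otimes K_{x_i}$ and $\|f\|_{\mathbf x}^2=\tilde n^{-1}\sum_if(x_i)^2$. Let $f_{\mathbf x}$ be the regularized fit to the noiseless data $(x_i,f_\rho(x_i))_{i\le\tilde n}$, and put $\mathcal E=f_\rho-f_{\mathbf x}$. Define
$$\Lambda_\lambda(x)=\langle(T+\lambda)^{-1}K_x,K_x\rangle_\sigma=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_{\mathbf x}^2+\lambda\|f\|_\sigma^2}, \tag{6}$$
$$H=\frac{\Lambda_\lambda}{\tilde n},\qquad \mathcal S_\lambda=\int\Lambda_\lambda\,d\rho_{\mathcal X},\qquad V_\lambda=\int\langle T(T+\lambda)^{-2}K_x,K_x\rangle_\sigma\,d\rho_{\mathcal X}(x).$$

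**Proposition 1.** *For each fixed $\lambda$ and $\rho\in\mathcal P$,*
$$\mathbb E\|\bar f_{\tilde D}-f_\rho\|_\rho^2\le\|\mathbb E[\mathcal E]\|_\rho^2+\frac1m\mathbb E\|\mathcal E\|_\rho^2+\frac{B^2}N\mathbb EV_\lambda. \tag{7}$$
*If $y\in\{\pm B\}$ and $|f_\rho|\le B/2$, then*
$$\mathbb E\|\bar f_{\tilde D}-f_\rho\|_\rho^2\ge\|\mathbb E[\mathcal E]\|_\rho^2+\frac{B^2}{2N}\mathbb EV_\lambda. \tag{8}$$
*Both $\Lambda_\lambda$ and $V_\lambda$ are nonincreasing in $\lambda$, and for $\mu\ge\lambda$,*
$$\mathcal S_\mu-(\lambda/\mu)\mathcal S_\lambda\le V_\lambda\le\mathcal S_\lambda. \tag{9}$$

**Proof.** The local estimator is $\sum_i\tilde y_iw_i$, where the $\tilde y_i$ are the modified labels and $w_i=\tilde n^{-1}(T+\lambda)^{-1}K_{x_i}$. We have $\tilde n\sum_i\|w_i\|_\rho^2=V_\lambda$.

By exchangeability we may take the labeled indices to be a uniformly random $n$-subset. Given the inputs, $(\tilde y_i)$ then has mean $\mathbf f=(f_\rho(x_i))$ and covariance
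$$\operatorname{diag}\Big(\frac{\tilde n}n\mathbb E[y^2|x_i]-(1-\theta)f_\rho(x_i)^2\Big)-\theta\,\mathbf f\mathbf f^{\mathrm T},\qquad \theta=1-\frac{\tilde n(n-1)}{n(\tilde n-1)}\in[0,1].$$
This matrix is at most $(\tilde n/n)B^2I$. Conditioning on the subset shows that it is at least $(\tilde n/n)\operatorname{diag}(\operatorname{Var}(y|x_i))$. The conditional mean of the local estimator is $f_{\mathbf x}$, and averaging divides its total variance by $m$. This proves (7) and (8).

The remaining claims follow from the spectral theorem, since for $u\ge0$
$$\frac1{u+\mu}-\frac{\lambda/\mu}{u+\lambda}=\frac{u(1-\lambda/\mu)}{(u+\mu)(u+\lambda)}\le\frac u{(u+\lambda)^2}\le\frac1{u+\lambda}.\qquad\square$$

### 3.1. Analytic and probabilistic estimates

We identify elements of $\mathcal H_\sigma$ with their analytic extensions to $\mathbb R^d$. With $\widehat K(\zeta)=(\pi\sigma^2)^{d/2}e^{-\sigma^2|\zeta|^2/4}$, the norm has the two standard descriptions (see [21] for the second)
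$$\|f\|_\sigma^2=(2\pi)^{-d}\int\frac{|\hat f|^2}{\widehat K},\qquad \Big\|K_y\sum_\nu a_\nu(\cdot-y)^\nu\Big\|_\sigma^2=\sum_\nu a_\nu^2\,\nu!\,(\sigma^2/2)^{|\nu|}. \tag{10}$$

From now on $\ell$ and $k$ are tied to $h$ by (2). Then
$$\ell^2=\min\{1,k\sigma^2\},\qquad h^2\le\sigma^2/k\le h,\qquad\lambda_\sigma(h)\le e^{-k}. \tag{11}$$
Call $h$ *admissible* if $h\le\sigma$ and $N^{-1}\le h\le N^{-\eta/(3d)}$. For admissible $h$, either $k\sigma^2\le1$ or $k=1/h\ge N^{\eta/(3d)}$. So for fixed $G$ and large $N$,
$$k\ge2G\log N\quad\Longrightarrow\quad k/\log(e+k\sigma^2)\ge G\log N. \tag{12}$$

The next lemma is proved in Appendix A.

**Lemma 2.** *Let $h$ be admissible and $\lambda=\lambda_\sigma(h)$.*

*(a) On any Euclidean ball of radius $\ell$, each $f\in\mathcal H_\sigma$ is within $\lambda^{22}\|f\|_\sigma$ of a polynomial of degree at most $44k$. This part needs only $h\le\sigma$.*

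*(b) For each $\rho\in\mathcal P$ there is $g\in\mathcal H_\sigma$ with $\|f_\rho-g\|_{L^q(\mathcal X)}\le Ch^\alpha$ and $\|g\|_\sigma^2\le Ch^{-d}\lambda^{-1/2}$.*

Write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ for a random variable $Z$. The following estimate, proved in Appendix B, takes the place of matrix concentration.

**Proposition 2.** *There are constants $c_1,C_0$ with the following property. Let $h\le\sigma$, $\lambda=\lambda_\sigma(h)$ and $p\ge1$. Let $R_0$ be an integer with $1\le R_0\le c_1k/\log(e+k\sigma^2)$, put $t_0=(R_0h)^2/\ell$, and suppose*
$$\tilde nh^d\omega(\ell,t_0)\ge C_0p. \tag{13}$$
*Then for $x\in\mathcal X$ and $x'=(1-h^2/\ell)x$,*
$$\|\Lambda_\lambda(x)\|_p\le\frac C{h^d|M_\ell(x')|}\left(1+\frac{e^{CR_0}}{\big(1+\operatorname{dist}(x,\mathcal X\setminus\mathcal X_{t_0})/h\big)^2}\right), \tag{14}$$
*where $C$ does not depend on $p$. In particular $\mathbb E\mathcal S_\lambda\le Ch^{-d}e^{CR_0}$.*

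### 3.2. The variance term

Put $\beta=\min\{\alpha/d,\ 1/(2d+4)\}$ and $s=h^\beta$.

**Proposition 3 (variance bound).** *Fix $p\ge2$ and $0<\epsilon\le\min\{1,\beta\kappa\}$. There are constants $C_1\ge2$ and $C_2$ such that the condition*
$$h\text{ is admissible},\qquad k\ge C_1\log N,\qquad\tilde n\Theta_\sigma(h)\ge C_2 \tag{15}$$
*implies the following for all $\lambda\ge\lambda_\sigma(h)^2$. First, $\mathbb E\mathcal S_\lambda\le Ch^{-d}$. Second,*
$$\|\Lambda_\lambda(x)\|_p\le Ch^{-2d-1},\qquad\|H(x)\|_p\le Ch^{-\epsilon}\qquad(x\in\mathcal X), \tag{16}$$
$$\|H(x)\|_p\le C\min\Big\{1,\frac{s^{-d/2}}{\tilde nh^d}\Big\}\qquad(x\in\mathcal X_s). \tag{17}$$

**Proof.** We have $\lambda_\sigma(h/2)\le\lambda_\sigma(h)^2$. By monotonicity and (3), it suffices to treat $\lambda=\lambda_\sigma(h)$ and then replace $h$ by $h/2$.

Take $R_0=\lceil\epsilon'\log N\rceil$, with $\epsilon'>0$ so small that $R_0^de^{CR_0}\le h^{-\epsilon}$. By (12) and Lemma 1(a), Proposition 2 applies when $C_1$ and $C_2$ are large.

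Since $t_0\le R_0h\le s/2$, points of $\mathcal X_s$ are at distance at least $r_0s/2$ from $\mathcal X\setminus\mathcal X_{t_0}$. The bracket in (14) is therefore bounded on $\mathcal X_s$. Also $|M_\ell(x')|\ge c|M_\ell(x)|$ by (A.1) below. Lemma 1(d) now gives
$$\mathbb E\mathcal S_\lambda\le Ch^{-d}(1+h^{-\epsilon}s^\kappa)\le Ch^{-d}.$$

By Lemma 1(a), $|M_\ell(x')|\ge c\max\{h^d,R_0^{-d}\omega(\ell,t_0)\}$ on $\mathcal X$, and $|M_\ell(x')|\ge c\max\{s^{d/2},\omega(\ell,t_0)\}$ on $\mathcal X_s$. With (13) and (14), these bounds give (16) and (17). $\square$

### 3.3. The bias term

Fix $\lambda$, and for $S\subset\mathcal X$ define
$$\mathcal J(S)=\mathbb E\int_S\frac{\mathcal E^2}{(1+H)^2}\,d\rho_{\mathcal X}.$$
Add an independent input $x_{\tilde n+1}$, and let $\|\cdot\|_+$ be the empirical norm of all $\tilde n+1$ inputs. With $L=\log(1/\lambda)$, let $f_+$ be the minimizer in
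$$\mathcal D(L)=\min_{f\in\mathcal H_\sigma}\Big\{\|f_\rho-f\|_+^2+\frac{\tilde n}{\tilde n+1}e^{-L}\|f\|_\sigma^2\Big\}.$$
By the Sherman–Morrison formula, $f_\rho-f_+$ equals $\mathcal E/(1+H)$ at $x_{\tilde n+1}$. Exchangeability gives
$$\mathcal J(S)=\mathbb E\|\mathbf 1_S(f_\rho-f_+)\|_+^2. \tag{18}$$

Let $h$ be admissible with $k\ge C_1\log N$. Put $L_0=\log(1/\lambda_\sigma(h))$ and take $g$ from Lemma 2(b). We enlarge $C_1$ so that
$$e^{-L_0}(1+\|g\|_\sigma^2)\le h^{4\alpha+2}. \tag{19}$$
Using $g$ as a competitor, we obtain for $L\ge L_0$
$$\mathcal J(\mathcal X)\le\mathbb E\mathcal D(L)\le\mathbb E\mathcal D(L_0)\le Ch^{2\alpha}. \tag{20}$$
The normal equation gives $\|f_{\mathbf x}\|_{\mathbf x}^2+\lambda\|f_{\mathbf x}\|_\sigma^2\le B^2$. Hence, by (6),
$$\mathcal E(x)^2\le2B^2(1+\Lambda_\lambda(x)). \tag{21}$$

For $q>2$ we use Proposition 3 with
$$\epsilon=\min\{1,\ \alpha/2,\ \beta\kappa,\ \beta(1-2/q)/4\},\qquad p=(4\alpha+4d+2)/\epsilon.$$
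For $q=2$ we use the values of $\epsilon$ and $p$ that belong to $q=\infty$.

**Proposition 4 (bias bound).** *Let $q>2$ and assume (15). The average over $L\in[L_0,2L_0]$ of*
$$\|\mathbb E[\mathcal E]\|_\rho^2+\frac1m\mathbb E\|\mathcal E\|_\rho^2$$
*is at most $C\big(h^{2\alpha}+(Nh^d)^{-1}\big)$. If $\sigma^2L_0\le h$, the same bound holds at $L=L_0$.*

**Proof.** We first show that the boundary layer carries little of the residual.Let $\phi\ge0$ be an even Schwartz function of integral 1 whose Fourier transform is supported in the unit ball. Put $\chi=\mathbf 1_{\mathcal X_s}*s^{-d}\phi(\cdot/s)$. Then $0\le\chi\le1$ and $\int_{\mathcal X}(1-\chi)\le Cs$. Since $\mathcal X_s$ is convex and $\phi$ is even, $\chi\le1/2$ outside $\mathcal X_s$. Moreover $\hat\chi$ is supported in $\mathbb B(0,1/s)$, and $\int|\hat\chi|\le Cs^{-d}$.

Fix $L\in[L_0,2L_0]$ and let $w=f_+-g$, so that $\|w\|_\sigma^2\le Ce^{2L_0}$. Let $w_1$ be the part of $w$ with frequencies $|\zeta|\le\Omega:=8\sqrt{L_0}/\sigma$. By (11), $\Omega\ge h^{-1/2}\ge1/s$. By (10) and the Cauchy–Schwarz inequality,
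$$\|w-w_1\|_\infty\le Ce^{-\sigma^2\Omega^2/16}\|w\|_\sigma\le Ce^{-3L_0}.$$

For $|\zeta|\le\Omega$ and $|\zeta'|\le1/s$, the ratio $(\widehat K(\zeta)/\widehat K(\zeta+\zeta'))^{1/2}$ differs from 1 by at most $e^{\sigma^2\Omega/s}-1$. Express $\widehat{\chi w_1}/\widehat K^{1/2}$ as a convolution of $\hat\chi$ with $\hat w_1/\widehat K^{1/2}$, weighted by this ratio. With the ratio replaced by 1, this operator is multiplication by $\chi$ on $L^2$, which is a contraction. Young's inequality bounds the remainder. Thus
$$\|\chi w_1\|_\sigma\le\big(1+Cs^{-d}(e^{\sigma^2\Omega/s}-1)\big)\|w\|_\sigma\le e^{\tau/2}\|w\|_\sigma,\qquad\tau:=Cs^{-d-1}\sigma\sqrt{L_0}.$$

Use $g_1=g+\chi w_1$ as a competitor in $\mathcal D(L+\tau)$. We have
$$e^{-\tau/2}\|g_1\|_\sigma\le\|f_+\|_\sigma+2\|g\|_\sigma,\qquad f_\rho-g_1=\chi(f_\rho-f_+)+(1-\chi)(f_\rho-g)+O(e^{-3L_0}).$$
Convexity of the square, (19) and $\mathcal D(L)\le B^2$ give
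$$\mathbb E\big\|\sqrt{1-\chi}\,(f_\rho-f_+)\big\|_+^2\le\mathbb E[\mathcal D(L)-\mathcal D(L+\tau)]+\int(1-\chi)(f_\rho-g)^2d\rho_{\mathcal X}+Ch^{2\alpha+1}.$$
By Hölder's inequality the integral is at most $Cs^{1-2/q}h^{2\alpha}$.

Since $\mathcal D$ is nonnegative and nonincreasing, the average of $\mathcal D(L)-\mathcal D(L+\tau)$ over $[L_0,2L_0]$ is at most $(\tau/L_0)\mathcal D(L_0)$. By (11), $\tau/L_0\le Cs^{-d-1}\sqrt h\le Cs$. If $\sigma^2L_0\le h$, then $\tau\le Cs$ and $\mathcal D(L_0)-\mathcal D(L_0+\tau)\le\tau\mathcal D(L_0)$, so no average is needed. In either case, (18) and (20) yield
$$\mathcal J(\mathcal X\setminus\mathcal X_s)\le Cs^{1-2/q}h^{2\alpha}, \tag{22}$$
on average or at $L_0$ respectively.

Next we remove the weight $(1+H)^{-2}$. Let $H_S=\sup_{x\in S}\|H(x)\|_p$. For $x\in S$, the event $H(x)>h^{-\epsilon}H_S$ has probability at most $h^{\epsilon p}$. By (21), (16) and the Cauchy–Schwarz inequality, it contributes at most $Ch^{\epsilon p/2-2d-1}=Ch^{2\alpha}$ to $\mathbb E[\mathcal E(x)^2]$. Hence
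$$\mathbb E\int_S\mathcal E^2d\rho_{\mathcal X}\le(1+h^{-\epsilon}H_S)^2\mathcal J(S)+Ch^{2\alpha}. \tag{23}$$

For $S=\mathcal X\setminus\mathcal X_s$, (16) and (22) bound (23) by $Ch^{2\alpha}$. This controls both quantities in the proposition on the layer.

For $S=\mathcal X_s$, (17) and (20) bound (23) by
$$Ch^{2\alpha}\Big(1+\frac{h^{-2\epsilon}s^{-d/2}}{\tilde nh^d}\Big)\le Ch^{2\alpha}+\frac C{\tilde nh^d}.$$
After division by $m$ this is of the required size. Finally,
$$(\mathbb E[\mathcal E(x)])^2\le\mathbb E\big[(1+H(x))^2\big]\ \mathbb E\Big[\frac{\mathcal E(x)^2}{(1+H(x))^2}\Big].$$
By (17) the first factor is bounded on $\mathcal X_s$. So $\int_{\mathcal X_s}(\mathbb E[\mathcal E])^2d\rho_{\mathcal X}\le C\mathcal J(\mathcal X)\le Ch^{2\alpha}$. $\square$

## 4. Lower bounds for the variance and the bias

### 4.1. Instability near the boundary

**Proposition 5.** *There is $c_2>0$ with the following property. Let $\lambda=\lambda_\sigma(h)$ and $1/c_2\le R\le c_2k$. If $\tilde nh^d\omega(\ell,(Rh)^2/\ell)\le c_2$, then $\mathbb E\mathcal S_{\sqrt\lambda}\ge h^{2d}e^R$.*

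**Proof.** We construct a function that is very small at every input but not small in $L^2$.

Put $r=Rh$ and $\varepsilon=r/\ell=R/k$. Choose $y\in\mathcal X_{r^2/\ell}$ such that $M=M_\ell(y)$ satisfies $\tilde nh^d|M|\le Cc_2$. Take the unit vectors $\xi_i$ and the numbers $a_i\ge\sqrt{r_0}\,\varepsilon$ given by (A.2) at $y$. Use the coordinates $z_i(u)=\langle u-y,\xi_i\rangle/(ra_i)$. For every $Z>0$,
$$y+ZrM\subset\{|z|_\infty\le Z\}\subset y+dZrM.$$
Let $\mathcal X'=\mathcal X\cap\mathbb B(y,\ell)$, and let $c_0=\sqrt{r_0}/2$. By (A.3), the parallelotope $I=\{|z|_\infty\le c_0/d\}$ lies in $\mathcal X'$. Also $|I|\ge cr^d\varepsilon^d\ge ch^{2d}$.

On $\mathcal X'$ the numbers $v_i=(a_i^2+\varepsilon a_iz_i)^{1/2}$ lie in $[0,\sqrt2]$, and
$$|v_i-a_i|\le\varepsilon|z_i|,\qquad|z_i|\le C(1+|v_i-a_i|/\varepsilon)^2.$$
Let $j'$ be the largest odd integer not exceeding $1/\varepsilon$. With the Chebyshev polynomial $T_{j'}$, put
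$$\Psi(v)=\Big(\frac{T_{j'}(v/3)}{j'v/3}\Big)^2,\qquad\phi_i=\Psi(v_i-a_i)+\Psi(v_i+a_i).$$
Since $|T_{j'}(x)|=|\sin(j'\arcsin x)|$, we have $\Psi\ge c$ on $[-\varepsilon,\varepsilon]$ and $\Psi(v)\le C(1+|v|/\varepsilon)^{-2}$ on $[-3,3]$. The function $\phi_i$ is even in $v_i$, so it is a polynomial in $u$ of degree at most $1/\varepsilon$. On $\mathcal X'$ it satisfies $0\le\phi_i\le C/(1+|z_i|)$, and $\phi_i\ge c$ on $I$.

Let $j=\lfloor\theta R\rfloor$, where $\theta\le1/(3d)$ is a small constant. Let $Q$ be any polynomial of degree at most $j$ with $\max_I|Q|=1$, and put
$$P=Q\prod_{i=1}^d\phi_i^{2j},\qquad f=K_yP.$$
By (A.7), $|Q|\le(C(1+|z|_\infty))^j$. Therefore
$$|P|\le\big(C/(1+|z|_\infty)\big)^j\quad\text{on }\mathcal X'. \tag{24}$$
By (A.6), $|Q|\ge c^j$ on half of $I$. On $I$ we also have $K_y\ge e^{-r^2/\sigma^2}\ge e^{-R}$ by (11). Hence
$$\|f\|_\rho^2\ge h^{2d}e^{-C_3R}, \tag{25}$$
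with $C_3$ independent of $\theta$.

The degree of $P$ is at most $3d\theta k$. The set $\mathcal X'$ contains $(1-\ell)y+\mathbb B(0,r_0\ell)$. So (24), (A.7) and Cauchy's estimates show that the Taylor coefficients $a_\nu$ of $P$ at $y$ satisfy $\sum_\nu|a_\nu|\ell^{|\nu|}\le C^{\theta k}$. For small $\theta$, (10) and (11) give
$$\|f\|_\sigma^2\le C^{2\theta k}\max\{1,k\sigma^2\}^{3d\theta k}\le\lambda^{-1/4}.$$
If $u\in\mathcal X\setminus\mathcal X'$, then $\ell^2=k\sigma^2$. With $t=|u-y|/\ell>1$ and $\theta$ small,
$$|f(u)|\le e^{-kt^2}C^{\theta k}t^{3d\theta k}\le e^{-k/2}.$$

Fix $\theta$, and require $c_2\le\theta/2$, so that $j\ge\theta R/2$. Next fix $Z$ so large that (24) gives $f^2\le e^{-(C_3+3)R}$ on $\mathcal X'\cap\{|z|_\infty>Z\}$.

The expected number of inputs in $\{|z|_\infty\le Z\}$ is at most $CZ^dc_2R^d$. For small $c_2$, with probability at least $1/2$ there are fewer than $\binom{j+d}d$ of them. We can then choose $Q$ to vanish at all of them. Decrease $c_2$ so that also $k/4\ge(C_3+3)R$. Then
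$$\|f\|_{\mathbf x}^2+\sqrt\lambda\,\|f\|_\sigma^2\le2e^{-(C_3+3)R}.$$
By (6) and (25), $\mathcal S_{\sqrt\lambda}\ge h^{2d}e^{3R}/2$ with probability at least $1/2$. $\square$

### 4.2. Three sources of bias

Call $f$ a *target* if $\|f\|_{W_q^\alpha(\mathbb R^d)}\le B$ and $|f|\le B/2$. Labels in $\{\pm B\}$ with conditional mean $f$ define a member of $\mathcal P$ to which (8) applies.

**Proposition 6.** *Let $2\le q\le\infty$. In each of the following cases there is one target, independent of $\lambda$, with the stated property.*

*(a) If $h$ is admissible and $k\ge C\log N$, then $\|\mathbb E[\mathcal E]\|_\rho\ge ch^\alpha$ for all $\lambda\ge\lambda_\sigma(h)$.*

*(b) $\|\mathbb E[\mathcal E]\|_\rho\ge c\lambda/(\sigma^d+\lambda)$ for all $\lambda>0$.*

*(c) If $\sigma\le G\,\tilde n^{-1/d}\sqrt{\log N}$ for a fixed $G$, and $N$ is large, then $\|\mathbb E[\mathcal E]\|_\rho\ge c\,\tilde n^{-\alpha/d}$ for all $\lambda>0$.*

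**Proof.** (a) We have $\|\mathbb Ef_{\mathbf x}\|_\sigma^2\le B^2/\lambda_\sigma(h)$. Partition $\mathcal X$ into at most $C\ell^{-d}$ sets of diameter at most $\ell$. The piecewise polynomials of degree at most $44k$ form a space $\mathcal V$ of dimension at most $Ch^{-d}$. By Lemma 2(a), $\mathbb Ef_{\mathbf x}$ is within $Be^{-21k}$ of $\mathcal V$.

Take $J\asymp h^{-d}$ disjoint translates $\psi_i$ of a smooth bump in $\mathbb B(0,r_0)$, of width $ch$ and height $c'h^\alpha$, with $J\ge2\dim\mathcal V$. For small $c'$, every sum $\sum_i\pm\psi_i$ is a target. Averaged over the signs, its squared $L^2(\mathcal X)$ distance from $\mathcal V$ is at least $(J-\dim\mathcal V)\|\psi_1\|_{L^2}^2\ge ch^{2\alpha}$. One choice of signs therefore works.

For (b) and (c), suppose $f_\rho=f=\int_{\mathcal X}K_u\varphi(u)\,du$. Then $\mathcal E=\lambda(T+\lambda)^{-1}f$ and $\langle f,\mathcal E\rangle_\sigma=\int_{\mathcal X}\varphi\,\mathcal E$. Hence
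$$C\|\varphi\|_{L^2}\|\mathbb E[\mathcal E]\|_\rho\ge\mathbb E\langle f,\lambda(T+\lambda)^{-1}f\rangle_\sigma. \tag{26}$$
Fix a nonzero, nonnegative, smooth $\varphi_0$ supported in $\mathbb B(0,r_0)$.

(b) Take $\varphi=c\sigma^{-d}\varphi_0$. Then $f$ is a target and $\|f\|_\sigma^2\asymp\sigma^{-d}$. By the Cauchy–Schwarz and Jensen inequalities, the right side of (26) is at least
$$\frac{\lambda\|f\|_\sigma^4}{\|f\|_\rho^2+\lambda\|f\|_\sigma^2}\ge c\sigma^{-d}\frac\lambda{\sigma^d+\lambda}.$$

(c) Let $\Omega=G_1\tilde n^{1/d}$, with $G_1$ a large constant. For $\nu\in\mathbb Z^d$ with $|\nu|\le\Omega$, let $f_\nu$ correspond to $\varphi(u)=\varphi_0(u)e^{i\langle\nu,u\rangle}/\widehat K(\nu)$. Then
$$\hat f_\nu(\nu+\zeta)=\hat\varphi_0(\zeta)\Phi_\nu(\zeta),\qquad\Phi_\nu(\zeta)=\widehat K(\nu+\zeta)/\widehat K(\nu).$$
We have $\sigma^2\Omega^2=O(\log\Omega)$. So for large $N$, $\Phi_\nu\in[1/2,2]$ on $|\zeta|\le\Omega^{1/2}$, and $\Phi_\nu$ is everywhere at most a fixed power of $\Omega$. Since $\hat\varphi_0$ decays faster than every power,
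$$|\hat\varphi_0(\zeta)|\max\{1,\Phi_\nu(\zeta)\}\le C(1+|\zeta|)^{-d-\alpha-2}$$
for large $N$, with $C$ independent of $G$ and $G_1$. Interpolation between integer orders now gives $\|f_\nu\|_{W_q^\alpha}+\|f_\nu\|_\infty\le C\Omega^\alpha$.

By (10), the vectors $e_\nu=\widehat K(\nu)^{1/2}f_\nu$ satisfy
$$\|e_\nu\|_\sigma^2\ge c,\qquad|\langle e_\nu,e_{\nu'}\rangle_\sigma|\le C(1+|\nu-\nu'|)^{-d-1}.$$
Their Gram matrix thus has bounded norm. Let $\Pi$ be the orthogonal projection onto the span of the $K_{x_i}$. Then $\sum_\nu\|\Pi e_\nu\|_\sigma^2\le C\tilde n$. For large $G_1$, some $\nu$ therefore has $\mathbb E\|(I-\Pi)e_\nu\|_\sigma^2\ge c/2$.

For $f$ equal to the real or the imaginary part of $f_\nu$, we get $\mathbb E\|(I-\Pi)f\|_\sigma^2\ge c/(4\widehat K(\nu))$. Since $\lambda(T+\lambda)^{-1}\ge I-\Pi$, (26) gives $\|\mathbb E[\mathcal E]\|_\rho\ge c$. Multiplying $f$ by $c\Omega^{-\alpha}$ makes it a target. $\square$

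## 5. Proofs of the main results

We prove each statement with $\tilde n$ in place of $n$, which also proves Theorem 4.

**Proof of Theorem 2.** *Upper bound.* Let
$$h=\min\Big\{\frac\sigma{\sqrt{C_1\log N}},\ \max\{h_N,Gh_*\}\Big\},$$
with $G$ a large constant. By (3) and (4), $h$ is admissible and $k\ge C_1\log N$.

If the second entry is the minimum, then $\tilde n\Theta_\sigma(h)\ge cG^d\ge C_2$. Otherwise $k=C_1\log N$, so $\Theta_\sigma(h)\ge ch^d$ by Lemma 1(a). Then $\tilde n\Theta_\sigma(h)\ge C_2$ by (4), provided $C_*$ is large. Thus (15) holds.

Draw $\log(1/\lambda)$ uniformly from $[L_0,2L_0]$. By (7), (9) and Propositions 3 and 4, the risk is at most $C(h^{2\alpha}+(Nh^d)^{-1})$. This is bounded by a constant times the right side of (5).

*Lower bound.* The argument applies to all $q\ge2$. The term $h_N^{2\alpha}$ is the classical minimax bound. Unlabeled data do not affect it, because $\rho_{\mathcal X}$ is fixed. For each of the other two terms we give one target whose risk is large for every $\lambda$. Random choices of $\lambda$ are then covered as well.

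*The term $h_*^{2\alpha}$.* Here $\sigma\in(0,1]$ is arbitrary, and we may assume $h_*\ge h_N$. Let $h=h_*/G_1$ and $R=(2d+2)\log N$. By (3) and Lemma 1(a), a large constant $G_1$ ensures
$$\tilde nh^d\omega(\ell,(Rh)^2/\ell)\le c_2,\qquad\tilde n\Theta_\sigma(h)\ge cG_1^{-3d}.$$
By Lemma 1(b), a large constant $G_2$ then ensures (13) for $p=1$ and $R_0=\lceil G_2\log N\rceil$, provided $R_0\le k$. Let $G_3$ be a still larger constant.

Suppose first that $k\ge G_3\log N$, and put $\lambda_0=\lambda_\sigma(h)$. Then $h$ is admissible. By (12), Propositions 2 and 5 both apply. For every $\lambda\le\lambda_0$, (9) gives
$$\mathbb EV_\lambda\ge\mathbb EV_{\lambda_0}\ge\mathbb E\mathcal S_{\sqrt{\lambda_0}}-\sqrt{\lambda_0}\,\mathbb E\mathcal S_{\lambda_0}\ge h^{2d}e^R-Ce^{-k/2}h^{-d}e^{CR_0}\ge N^2-1.$$
Take the target of Proposition 6(a). By (8), its risk is at least $cN$ for $\lambda\le\lambda_0$ and at least $ch_*^{2\alpha}$ for $\lambda\ge\lambda_0$.

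Suppose next that $k<G_3\log N$. Then $k=\sigma^2/h^2$, and $\Theta_\sigma(h)\ge ch^d$ by Lemma 1(a). It follows that $h_*\le C\tilde n^{-1/d}$ and $\sigma\le C\tilde n^{-1/d}\sqrt{\log N}$. Proposition 6(c) gives the bound.

*The middle term.* Assume (4). We may assume $\sigma\le h_N\sqrt{\log N}$, since otherwise this term is at most $h_N^{2\alpha}$. Put $\lambda_0=\sigma^dN^{-\eta/4}$ and $\mu=\sigma^dN^{-\eta/8}$, and take the target of Proposition 6(b). For $\lambda\ge\lambda_0$ its risk is at least $cN^{-\eta/2}$, which exceeds the middle term by (4).

For $\lambda\le\lambda_0$, let $\Omega=\sigma^{-1}\sqrt{(\eta/2)\log N}$. Fix a real Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in the unit ball. By (10), $f=\psi(\Omega(\cdot-x))$ satisfies $\|f\|_\rho^2+\mu\|f\|_\sigma^2\le C\Omega^{-d}$. So (6) and Jensen's inequality give $\mathbb E\mathcal S_\mu\ge c\Omega^d$.

As in the upper bound, $h=\sigma/\sqrt{C_1\log N}$ satisfies (15), and $\lambda_\sigma(h)\le N^{-2}\le\lambda_0$. Proposition 3 gives $\mathbb E\mathcal S_{\lambda_0}\le C\Omega^d$. By (9),
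$$\mathbb EV_\lambda\ge(c-CN^{-\eta/8})\Omega^d.$$
Now (8) completes the proof. $\square$

**Proof of Theorem 1.** By Lemma 1(c), $\tilde N\Theta_\sigma(h_N)\asymp m_*(\sigma)$, where $m_*$ includes the factor $\tilde N/N$.

If $m\le cm_*(\sigma)$, then $\tilde n\Theta_\sigma(h_N)\ge1$. Hence $h_*\le h_N$ and $\tilde n\ge h_N^{-d}$. So (4) holds, and all three terms in (5) are at most $Ch_N^{2\alpha}$.

For general $m$, (3) gives $\max\{h_*,h_N\}\ge c(m/m_*(\sigma))^{1/(3d)}h_N$. The last assertion of Theorem 2 then gives the lower bound. $\square$

**Proof of Corollary 1.** The lower bound follows from $h_*\ge\tilde n^{-1/d}$.

Put $\bar h=\max\{h_N,\tilde n^{-1/d}\}$. The stated $\sigma$ satisfies (4), and $\Theta_\sigma(\bar h)\ge c\bar h^d$. Thus $h_*\le C\bar h$, and (5) gives the upper bound. The value of $h$ used in the proof of Theorem 2 is comparable to $\bar h$. Hence $L_0\asymp\log N$ and $\sigma^2L_0\le h$, so Proposition 4 applies with $L=L_0$. $\square$

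**Proof of Theorem 3.** The lower bounds were proved above.

For the upper bound take $h=h_N$. Then $k\ge C_1\log N$ if $C_*$ is large. By Lemma 1(a), (13) holds with $R_0=1$ and $p=\log N$. Proposition 2 gives, for all $x\in\mathcal X$,
$$\mathbb E\mathcal S_\lambda\le Ch^{-d},\qquad\|\Lambda_\lambda(x)\|_p\le Ch^{-2d},\qquad\|H(x)\|_p\le C/\log N.$$
So $\mathbb P\{H(x)>1\}\le(C/\log N)^{\log N}$, which is smaller than every power of $1/N$. By (20) and (21),
$$\mathbb E\|\mathcal E\|_\rho^2\le4\mathcal J(\mathcal X)+Ch^{2\alpha}\le Ch^{2\alpha}.$$
The claim follows from (7) and (9). $\square$

## Appendix A. Geometric and analytic lemmas

We have $0\le\delta_\xi\le1$ on $\mathcal X$ and $\delta_\xi(0)\ge r_0$. Since $\delta_\xi$ is affine, for $y\in\mathcal X$ and $0\le t\le1$,
$$r_0\max\{\delta_\xi(y),t\}\le\delta_\xi((1-t)y)\le\delta_\xi(y)+t. \tag{A.1}$$

For an interior point $x$, let $a(\xi)=\min\{1,\sqrt{\delta_\xi(x)/\ell}\}$. Choose unit vectors $\xi_1,\dots,\xi_d$ that maximize $|\det(\xi_i/a(\xi_i))_i|$, and put $a_i=a(\xi_i)$. By Cramer's rule, each $\xi/a(\xi)$ is a combination of the $\xi_i/a_i$ with coefficients in $[-1,1]$. Hence
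$$M_\ell(x)\subset\{b:\ |\langle b,\xi_i\rangle|\le a_i,\ 1\le i\le d\}\subset dM_\ell(x). \tag{A.2}$$

Define a metric on $\mathcal X$ by
$$\Delta(x,u)=\max\Big\{|x-u|,\ \sqrt\ell\,\sup_\xi\big|\sqrt{\delta_\xi(x)}-\sqrt{\delta_\xi(u)}\big|\Big\}.$$
Its closed balls $\mathcal B(y,r)$ are convex. Recall $c_0=\sqrt{r_0}/2$, and let $0<r\le\ell$. If $x\in\mathcal X_{r^2/\ell}$ and $u\in x+c_0rM_\ell(x)$, then (A.1) gives
$$|\delta_\xi(u)-\delta_\xi(x)|\le c_0r\sqrt{\delta_\xi(x)/\ell}\le\tfrac12\delta_\xi(x),\qquad u\in\mathcal X,\qquad\Delta(x,u)\le c_0r. \tag{A.3}$$

For $y\in\mathcal X$ put $y_r=(1-r^2/\ell)y$ and $U(y,r)=y_r+c_0rM_\ell(y_r)$. Then $\Delta(y,y_r)\le r$. If $\Delta(y,u)\le Gr$ with $G\ge1$, then
$$|\langle u-y,\xi\rangle|\le\frac{Gr}{\sqrt\ell}\Big(2\sqrt{\delta_\xi(y)}+\frac{Gr}{\sqrt\ell}\Big)\le CG^2r\sqrt{\delta_\xi(y_r)/\ell}.$$
Consequently
$$U(y,r)\subset\mathcal B(y,2r),\qquad\mathcal B(y,Gr)\subset y+CG^2rM_\ell(y_r). \tag{A.4}$$
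Applying this with $r$ and with $r/2$ gives
$$|\mathcal B(y,r)|\asymp|U(y,r)|\asymp r^d|M_\ell(y_r)|,\qquad|\mathcal B(y,Gr)|\le CG^{2d}|\mathcal B(y,r)|. \tag{A.5}$$

We use two classical polynomial inequalities. The Remez inequality of [1] states that, for a convex body $\mathcal K$, a subset $S\subset\mathcal K$ of positive measure, and a real polynomial $Q$ of degree at most $j$,
$$\sup_{\mathcal K}|Q|\le(4d|\mathcal K|/|S|)^j\sup_S|Q|. \tag{A.6}$$
Bernstein's growth lemma states that a polynomial of degree at most $j$ in one variable satisfies
$$|Q(\zeta)|\le(1+2|\zeta|)^j\max_{[-1,1]}|Q|,\qquad\zeta\in\mathbb C. \tag{A.7}$$
In several variables we apply (A.7) along lines or to one variable at a time.

**Proof of Lemma 1.** (a) We may assume $t'\le1$. By (A.1), $M_\ell(x)$ contains the ball of radius $\min\{1,\sqrt{r_0t/\ell}\}$ when $x\in\mathcal X_t$. Also $M_\ell((1-t')y)\subset C\sqrt{t'/t}\,M_\ell((1-t)y)$ for $y\in\mathcal X$, and $\mathcal X_{t'}\subset\mathcal X_t$.

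(b) Write $x\in\mathcal X_{t'}$ as $(1-t'')z$ with $z\in\partial\mathcal X$ and $t''\ge t'$. Choose $\xi$ with $\delta_\xi(z)=0$. By (A.1),
$$M_\ell((1-t)z)\subset CM_\ell(x)\cap\{b:\ |\langle b,\xi\rangle|\le\sqrt{t/\ell}\}.$$
Let $v$ be the $(d-1)$-dimensional volume of $M_\ell(x)\cap\xi^\perp$. Central sections of a symmetric convex body are maximal among parallel sections. So the set on the right has volume at most $Cv\sqrt{t/\ell}$. On the other hand, $M_\ell(x)$ contains a cone of height $\sqrt{r_0t'/\ell}$ over that section, so $|M_\ell(x)|\ge cv\sqrt{t'/\ell}$.

(c) At a vertex $z$ of a polytope, $\delta_\xi(z)=0$ for $d$ independent directions. Hence $|M_\ell((1-t)z)|\le C(t/\ell)^{d/2}$, which matches (a).

For a $C^2$ boundary the upper bound is (b) with $t'=\ell$. For the lower bound, let $\xi_0$ be the inner normal at a boundary point nearest to $x\in\mathcal X_t$. The interior tangent ball of fixed radius gives $\delta_\xi(x)\ge c|\xi-\xi_0|^2$. So $M_\ell(x)$ contains a ball of radius $c$ in $\xi_0^\perp$. It also contains $c\min\{1,\sqrt{t/\ell}\}\xi_0$, and the bound follows by convexity.

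(d) Since $M_1\subset M_\ell$, we take $\ell=1$. By (A.2),
$$|M_1(x)|^{-1}\asymp J(x):=\max_{\xi_1,\dots,\xi_d}\frac{|\det(\xi_i)|}{\prod_i\sqrt{\delta_{\xi_i}(x)}}.$$
Let $\mu$ be the measure with density $J$.

We first count dimensions, in the spirit of [4]. For a convex body $\mathcal K$ and an interior point $x$, let $J_{\mathcal K}(x)$ be the supremum of $|\det(\nabla l_i)|/\prod_i\sqrt{l_i(x)}$ over nonconstant affine maps $l_1,\dots,l_d:\mathcal K\to[0,1]$. Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Since $\mathcal K$ lies in the parallelotope $\{0\le l_i\le1\}$,
$$\sup_{\deg Q\le dj}\frac{Q(x)^2}{\int_{\mathcal K}Q^2}\ge|\det(\nabla l_i)|\prod_{i=1}^d\sum_{\nu<j}P_\nu(l_i(x))^2.$$
The left side integrates over $\mathcal K$ to $\binom{dj+d}d$. It is classical that $j^{-1}\sum_{\nu<j}P_\nu(v)^2\to1/(\pi\sqrt{v(1-v)})$ on $(0,1)$. Fatou's lemma gives $\int_{\mathcal K}J_{\mathcal K}\le(\pi d)^d/d!$.

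Apply this to $\mathcal K=\mathcal B(y,r)$. Given $\xi$, put $\underline\delta=\min_{\mathcal K}\delta_\xi$ and $w=4r(\sqrt{\underline\delta}+r)$. Then $l=(\delta_\xi-\underline\delta)/w$ maps $\mathcal K$ into $[0,1]$. Treating the cases $\underline\delta\le r^2$ and $\underline\delta>r^2$ separately, we find $w(\delta_\xi-\underline\delta)\le64r^2\delta_\xi$ on $\mathcal K$. Thus $J\le(8r)^dJ_{\mathcal K}$, and
$$\mu(\mathcal B(y,r))\le Cr^d.$$
In particular $\mu(\mathcal X)\le C$.

Now let $t=r^2\le1/4$, and let $\Phi(v)=\mu\{x:\operatorname{dist}(x,\partial\mathcal X)<v\}$. Take a maximal $r$-separated set $\{u_i\}\subset\partial\mathcal X_t$ for the metric $\Delta$. The balls $\mathcal B(u_i,2r)$ cover $\mathcal X\setminus\mathcal X_t$. By (A.3), the sets $u_i+c_0rM_1(u_i)$ are disjoint, each has $\mu$-measure at least $cr^d$, and their points are at distance between $r_0t/2$ and $3t/2$ from $\partial\mathcal X$. Hence
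$$\Phi(r_0t/2)\le\mu(\mathcal X\setminus\mathcal X_t)\le C\big(\Phi(2t)-\Phi(r_0t/2)\big).$$
So $\Phi(r_0t/2)\le\frac C{C+1}\Phi(2t)$, and iteration gives $\Phi(v)\le Cv^\kappa$. Finally $\mu(\mathcal X\setminus\mathcal X_t)\le\Phi(t)$. $\square$

**Proof of Lemma 2.** (a) By (10), a directional derivative of $f$ of order $j$ is bounded by
$$\|f\|_\sigma\,\sigma^{-j}\sqrt{(2j)!/j!}\le\|f\|_\sigma(2/\sigma)^j\sqrt{j!}.$$
The Taylor remainder of order $j$ at distance $\ell$ is thus at most $\|f\|_\sigma(4e\ell^2/(j\sigma^2))^{j/2}$. Take $j=\lceil44k\rceil$ and use $\ell^2/(k\sigma^2)\le4/(e+k\sigma^2)$.

(b) After a smooth cutoff, $f_\rho$ has an extension $f$ supported in $\mathbb B(0,2)$. Let $\theta$ be a small constant and $\Omega=\theta^2/h$. A smooth low-pass filter gives $f_\Omega$ with spectrum in $\mathbb B(0,\Omega)$ and
$$\|f-f_\Omega\|_{L^q}\le Ch^\alpha,\qquad\|f_\Omega\|_{L^2}\le C,\qquad|f_\Omega(z)|\le C\Omega^de^{\Omega|z|}\quad(z\in\mathbb C^d).$$

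If $k\sigma^2\le\theta^{-2}$, then $\sigma^2\Omega^2\le\theta^2k$. By (10), $g=f_\Omega$ has $\|g\|_\sigma^2\le C\sigma^{-d}e^{\theta^2k/4}$, as required.

Otherwise $h=1/k$, and both $\sigma^{-2}$ and $\Omega$ are at most $\theta^2k$. Write $e^{z\cdot z/\sigma^2}f_\Omega(z)=\sum_\nu a_\nu z^\nu$. Cauchy's estimates give $|a_\nu|\le Ce^{C\theta^2k}(2d)^{-|\nu|}$. Put $g=K_0\sum_{|\nu|\le\theta k}a_\nu x^\nu$. For small $\theta$,
$$\sup_{\mathcal X}|g-f_\Omega|\le Ce^{C\theta^2k}2^{-\theta k}\le Ch^\alpha,\qquad\|g\|_\sigma^2\le Ce^{C\theta^2k}(k\sigma^2)^{\theta k}\le C\lambda^{-1/2}.\qquad\square$$

## Appendix B. Proof of Proposition 2

Throughout this appendix, $a=2d+1$.

**Step 1: a bound in one variable.** Let $Q$ be a complex polynomial of degree at most $88k$, with $|Q(v)|\le(1+|v|/h)^a$ on $[-\ell/2,\ell/2]$. We claim that
$$|Q(\zeta)|\le Ce^{C|\zeta|/h},\qquad\zeta\in\mathbb C. \tag{B.1}$$
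By (A.7), $|Q(\zeta)|\le e^{ak}(1+4|\zeta|/\ell)^{88k}$. This proves (B.1) for $|\zeta|\ge\ell/2$.

On the upper half-disc of radius $\ell/2$, consider the analytic function $Q(\zeta)(1-i\zeta/h)^{-a}$. It is bounded by $C$ on the diameter and by $e^{Ck}$ on the arc. The harmonic measure of the arc at $\zeta$ is at most $C|\zeta|/\ell$. The two-constants theorem gives (B.1). The lower half-disc is treated in the same way.

**Step 2: a large value persists on half of a cell.** Suppose that $\|f\|_\sigma^2\le1/\lambda$, that $F=|f(y_0)|\ge1$ for some $y_0\in\mathcal X$, and that
$$|f(u)|\le F\big(1+\Delta(y_0,u)/h\big)^a\qquad(u\in\mathcal X). \tag{B.2}$$
Let $\Delta(y,y_0)\le h$, $1\le R\le c_1k$, $r=Rh$ and $U=U(y,r)$. We claim that there is a polynomial $Q$ of degree at most $C_4R$ such that
$$S=\{u\in U:|Q(u)|\ge1\}\quad\text{satisfies}\quad|S|\ge|U|/2,\qquad|f|\ge Fe^{-C_4R}\ \text{ on }S. \tag{B.3}$$

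Put $z=y_r$ and $M=M_\ell(z)$, so that $\Delta(z,y_0)\le2r$. By Lemma 2(a), there is a polynomial $P$ of degree at most $44k$ with $|f-P|\le e^{-21k}$ on $\mathbb B(z,\ell)$. For $b\in M$ define
$$\Gamma(v_1,v_2)=\Big(1-\frac{v_1^2+v_2^2}\ell\Big)z+c_0v_1b.$$
For real $|v_1|,|v_2|\le\ell/2$,
$$\delta_\xi(\Gamma)\ge\tfrac12\delta_\xi(z)+r_0v_1^2/\ell-c_0|v_1|\sqrt{\delta_\xi(z)/\ell}\ge0.$$
So $\Gamma\in\mathcal X\cap\mathbb B(z,\ell)$. Moreover
$$|\delta_\xi(\Gamma)-\delta_\xi(z)|\le(v_1^2+v_2^2)/\ell+|v_1|\sqrt{\delta_\xi(z)/\ell},$$
which gives $\Delta(z,\Gamma)\le C(|v_1|+|v_2|)$. By (B.2),
$$|P(\Gamma(v_1,v_2))|\le CR^aF(1+|v_1|/h)^a(1+|v_2|/h)^a.$$
Apply (B.1) in each variable, and then take $(v_1,v_2)=(\zeta,i\zeta)$. The quadratic term of $\Gamma$ vanishes, and we obtain
$$|P(z+c_0\zeta b)|\le CR^aFe^{C|\zeta|/h}\qquad(\zeta\in\mathbb C,\ b\in M). \tag{B.4}$$

By (A.4), a dilate $\mathcal K=z+CrM$ contains $U$ and $y_0$. The number $C_5=8d|\mathcal K|/|U|$ is a constant. Let $P_j$ be the Taylor polynomial of $P$ of degree $j$ at $z$. For $u\in\mathcal K$, (B.4) bounds $P(z+\zeta(u-z))$ by $Fe^{C_6R}$ on $|\zeta|\le2C_5$. Cauchy's estimates give
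$$|P-P_j|\le Fe^{C_6R}(2C_5)^{-j}\quad\text{on }\mathcal K.$$

Choose an integer $j\le CR$ with $e^{C_6R}2^{-j}\le1/16$. Then choose $c_1\le1/2$ so small that $e^{-21k}\le C_5^{-j}/16$. Since $U\cup\{y_0\}\subset\mathbb B(z,\ell)$, we have $|f-P_j|\le FC_5^{-j}/8$ on this set. In particular $|P_j(y_0)|\ge7F/8$.

By (A.6), $|P_j|\ge FC_5^{-j}/2$ on at least half of $U$, and there $|f|\ge FC_5^{-j}/4$. This proves (B.3) with $Q=2C_5^jP_j/F$.

**Step 3: sampling the cells.** For an integer $R\ge1$, call the pair $(y,R)$ *good* if the cell $U=U(y,Rh)$ has the following property. Every set $\{u\in U:|Q(u)|\ge1\}$ with $\deg Q\le C_4R$ and volume at least $|U|/2$ contains at least $\tilde n|U|/(8A^3)$ inputs.

These sets are positivity sets of the polynomials $Q^2-1$, so they form a class of VC dimension $\mathsf v\le CR^d$. For $\nu\ge\mathsf v$ independent points, the Vapnik–Chervonenkis inequality [5, Chapters 12 and 13] bounds the probability of a uniform deviation larger than $t$ by $8(e\nu/\mathsf v)^{\mathsf v}e^{-\nu t^2/32}$.

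By the Chernoff bound, $U$ contains $\nu\ge\tilde n|U|/(2A)$ inputs, except with probability $e^{-c\tilde n|U|}$. Each set in question has mass at least $1/(2A^2)$ under $\rho_{\mathcal X}(\cdot\,|U)$. Condition on $\nu$ and take $t=1/(4A^2)$. We obtain
$$\mathbb P\{(y,R)\text{ is not good}\}\le Ce^{-c\tilde n|U|}\qquad\text{if }\tilde n|U|\ge CR^d. \tag{B.5}$$

Let $Z(y)=e^{2C_4R}$, where $R$ is the least integer in $[1,c_1k]$ for which $(y,R)$ is good. If there is none, let $Z(y)=1/\lambda$.

By (13), $\tilde n|U(y,Rh)|\ge cC_0pR^d$ for $R_0\le R\le c_1k$. If $y\in\mathcal X_{t_0}$, this holds for $1\le R\le c_1k$. At $R=\lfloor c_1k\rfloor$, Lemma 1(a) gives $|U|\ge c\ell^d$. Lemma 1(b) gives $\omega(\ell,t_0)\le CR_0/k$, so
$$\tilde n\ell^d\ge cC_0p\,k^{d+1}/R_0\ge cC_0p\log(1/\lambda).$$
For large $C_0$, (B.5) therefore yields
$$\mathbb E[Z(y)^p]\le e^{2C_4pR_0}+C\sum_{R\ge R_0}e^{2C_4p(R+1)-cC_0pR^d}+C\lambda^{-p}e^{-c\tilde n\ell^d}\le Ce^{2C_4pR_0}.$$
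Thus $\|Z(y)\|_p\le Ce^{CR_0}$ for all $y$. For $y\in\mathcal X_{t_0}$ the sum may start at $R=1$, and $\|Z(y)\|_p\le C$.

**Step 4: conclusion.** Let $Y$ be a maximal $h$-separated subset of $(\mathcal X,\Delta)$. Fix $x\in\mathcal X$ and $f$ with $\|f\|_{\mathbf x}^2+\lambda\|f\|_\sigma^2=1$ and $|f(x)|\ge1$.

Let $y_0$ maximize $|f(u)|(1+\Delta(x,u)/h)^{-a}$ over $\mathcal X$. Then $F=|f(y_0)|\ge1$, and (B.2) follows from the triangle inequality. Choose $y\in Y$ with $\Delta(y,y_0)\le h$.

If $(y,R)$ is good with $R\le c_1k$, then (B.3) gives $1\ge\|f\|_{\mathbf x}^2\ge c|U(y,Rh)|F^2e^{-2C_4R}$. In every case $F^2\le1/\lambda$. By (A.5), it follows that $F^2\le CZ(y)/|\mathcal B(y,h)|$.

The choice of $y_0$ gives $f(x)^2\le CF^2(1+\Delta(x,y)/h)^{-2a}$. By (A.5), $|\mathcal B(x,h)|\le C(1+\Delta(x,y)/h)^{2d}|\mathcal B(y,h)|$. Taking the supremum over $f$ in (6), we get
$$\Lambda_\lambda(x)\le1+\frac C{|\mathcal B(x,h)|}\sum_{y\in Y}\frac{Z(y)}{(1+\Delta(x,y)/h)^{2d+2}}. \tag{B.6}$$

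By (A.5), at most $CG^{2d}$ points of $Y$ lie in $\mathcal B(x,Gh)$ for $G\ge1$. So for every $v\ge0$, the weights in (B.6) of the points with $\Delta(x,y)\ge v$ sum to at most $C(1+v/h)^{-2}$.

Apply Minkowski's inequality to (B.6), treating $Y\cap\mathcal X_{t_0}$ and $Y\setminus\mathcal X_{t_0}$ separately. Since $\Delta(x,y)\ge|x-y|$ and $|\mathcal B(x,h)|\asymp h^d|M_\ell(x')|$, Step 3 gives (14). The bound on $\mathbb E\mathcal S_\lambda$ follows from $|M_\ell(x')|\ge c|M_\ell(x)|$ and Lemma 1(d). $\square$
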